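\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{A comparison theorem for estimation in\\ quantum Gaussian shift experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local asymptotic normality replaces many copies of an unknown quantum state by a Gaussian state with unknown mean and known complex covariance matrix $G$. We determine when one such experiment, with all components of the mean unknown, is better for estimation than another. The minimax risk for $G$ is at most that for $G'$ under every bounded bowl-shaped loss if and only if the Holevo bounds are so ordered for every weight matrix. This happens if and only if $G\le\lambda G'+(1-\lambda)\overline{G'}$ for some $\lambda\in[0,1]$. The better experiment need not be convertible into the worse one by a channel. The proof rests on an extension of Anderson's theorem to non-commuting variables.

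We deduce that, for a Gaussian shift model with mean in a given subspace, the Helstrom bound extends from variances to all bounded bowl-shaped losses exactly when the model is $\mathcal D$-invariant. We also obtain the asymptotic relative efficiency, over this class of losses, of two problems of estimating expectation values at faithful finite-dimensional states with simple spectrum.
\end{abstract}

\section{Introduction}

Suppose that two laboratories want to estimate the same $k$ parameters, one from a few systems of good quality and the other from many noisy ones. Which is better placed? In classical statistics the large sample answer is simple. The laboratory with the larger Fisher information matrix wins, and it does so for every reasonable way of measuring the error \cite{vdV}.

In quantum statistics the measurement has to be chosen to suit the loss. For quadratic losses the optimal risk is given by the Holevo bound \cite{Holevo,HM,FY}. For one oscillator and a rotation invariant loss that increases with the distance, the heterodyne measurement is optimal \cite[Sec.~7.6]{WHTH}. For a general loss, such as the largest coordinate error or the probability of missing a confidence region, the optimal risk is the bottom of the spectrum of an operator which cannot usually be diagonalized. In this paper we show that two experiments can be compared for all such losses without computing any of these risks.

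The natural setting is that of local asymptotic normality. Gu\c{t}\u{a} and Kahn \cite{GK} proved that $n$ slightly rotated qubits are asymptotically equivalent to a displaced thermal state of an oscillator, and the result extends to $d$-level systems \cite{KG}. The limit experiments have the following form. Let
\[
G=S+iA
\]
be a positive semidefinite $k\times k$ matrix, with $S$ real, symmetric and invertible, and $A$ real and antisymmetric. We call such a $G$ a \emph{covariance matrix}. Let $R=(R_1,\dots,R_k)$ be canonical variables with \emph{commutator matrix} $A$. This means that $[R_j,R_l]=2iA_{jl}$, understood in Weyl form. Directions in the kernel of $A$ are classical. The experiment $\cG(G)$ consists of the states
\begin{equation}\label{eq.state}
\phi_u\bigl(e^{i\xi\cdot R}\bigr)=\exp\bigl(i\xi\cdot u-\tfrac12\xi^TS\xi\bigr),\qquad u\in\R^k .
\end{equation}

A loss $\ell:\R^k\to[0,\infty)$ is \emph{bowl-shaped} if its sublevel sets are closed, convex and symmetric about the origin. The minimax risk is
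\[
C(G,\ell)=\inf_M\,\sup_{u\in\R^k}\int\ell(\hat u-u)\,\phi_u\bigl(M(d\hat u)\bigr),
\]
where the infimum is over all measurements. For $\ell(x)=x^TWx$ with $W\ge0$ it equals the Holevo bound \cite{Holevo,FY}
\begin{equation}\label{eq.holevo}
H(G,W)=\Tr WS+\bigl\|\sqrt W A\sqrt W\bigr\|_1 .
\end{equation}

A \emph{covariant measurement} uses an ancilla, in any state $\tau$, whose canonical variables $X$ have commutator matrix $-A$. The components of $R+X$ commute and are measured jointly. The error $\hat u-u$ then has a law $\mu$ which does not depend on $u$, with characteristic function
\begin{equation}\label{eq.law}
\hat\mu(\xi)=e^{-\xi^TS\xi/2}\chi(\xi),\qquad \chi(\xi)=\Tr\bigl(\tau e^{i\xi\cdot X}\bigr).
\end{equation}
We write $\cE(G)$ for the set of these error laws, and $\overline G=S-iA$.

\begin{theorem}\label{thm.main}
For two $k\times k$ covariance matrices $G$ and $G'$ the following are equivalent.
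\begin{itemize}
\item[(a)] For every $\mu'\in\cE(G')$ there is a $\mu\in\cE(G)$ such that $\mu(K)\ge\mu'(K)$ for all closed symmetric convex sets $K$.
\item[(b)] $C(G,\ell)\le C(G',\ell)$ for every bounded bowl-shaped loss $\ell$.
\item[(c)] $C(G,\ell)\le C(G',\ell)$ whenever $\ell$ is a positive power of a seminorm.
\item[(d)] $H(G,W)\le H(G',W)$ for every real matrix $W\ge0$.
\item[(e)] There is a $\lambda\in[0,1]$ such that
\begin{equation}\label{eq.order}
G\le\lambda G'+(1-\lambda)\overline{G'} .
\end{equation}
\end{itemize}
\end{theorem}

Several comments are in order.

\medskip\noindent
i) The main implication is from (d) to (a). An advantage in mean square error, for all weights, forces an advantage for every norm and every symmetric convex confidence region. A single measurement on the better experiment outperforms a given covariant measurement on the worse one for all these losses at once.

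\medskip\noindent
ii) The usual way to compare experiments is to map one into the other by a channel. This is possible exactly when \eqref{eq.order} holds with $\lambda=1$, and the value $\lambda=0$ adds a transposition. The intermediate values give further comparisons. For instance, $n/r^2$ qubits with Bloch vectors of length $r<1$ are asymptotically as good as $n$ pure qubits for local estimation of the direction, under every bounded bowl-shaped loss. Yet no fixed multiple of $n$ such qubits can be converted into the pure ones.

\medskip\noindent
iii) At $\lambda=\frac12$ the right side of \eqref{eq.order} is real. It describes the classical normal experiment whose Fisher information is the quantum Fisher information. This case gives a H\'ajek--Le Cam form of the Helstrom bound \cite{Helstrom}.

\medskip\noindent
iv) The theorem assumes that every component of the mean is unknown, although any of them may be nuisance parameters. The assumption cannot be dropped. Theorem~\ref{thm.helstrom} identifies exactly the submodels for which the bound in iii) survives.

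\medskip

Section~\ref{sec.stat} describes the statistical background and earlier work, and Section~\ref{sec.picture} gives the idea of the proof. The proof occupies Sections~\ref{sec.minimax}, \ref{sec.anderson} and \ref{sec.proof}. Section~\ref{sec.app} contains the applications.

\section{Comparison of experiments in classical and quantum statistics}\label{sec.stat}

Consider the classical experiments $N(u,S)$ and $N(u,S')$ with $u$ unknown. The first has smaller risk for all quadratic losses exactly when $S\le S'$. In that case adding independent noise turns it into the second, so it is better for every decision problem \cite{HT}. Quadratic losses, bowl-shaped losses, arbitrary losses and randomizations therefore define the same order. The risks themselves are computed with Anderson's theorem \cite{Anderson}: if $Z$ is a centered normal vector and $K$ is symmetric and convex, then
\begin{equation}\label{eq.anderson}
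s\longmapsto\mathbb P(Z+sx\in K)
\end{equation}
is nonincreasing on $[0,\infty)$ for every vector $x$.

In quantum statistics the existence of a channel can be characterized by decision problems involving an auxiliary system \cite{Shmaya,Buscemi}. Asymptotic conversion rates have recently been found for qubits by Kazi and Marvian \cite{KM}, and for unitary models by Yamaguchi and Tajima \cite{YT}, who also characterize the convertibility of the Gaussian limits. These are results about the channel order, which turns out to be strictly stronger than the estimation order of Theorem~\ref{thm.main}. The general minimax theorem of Fujiwara and Yamagata \cite{FY} concerns quadratic losses.

The algebraic step from (d) to (e) is an instance of Yuan's lemma on pairs of quadratic forms \cite{Yuan}. A closely related matrix condition appears in the work of De Palma, Mari, Giovannetti and Holevo \cite{DMGH} on maps which send Gaussian states to Gaussian states. They show that such maps, phase space dilations in particular, need not be positive. This is the obstacle we have to overcome, because the ancilla in \eqref{eq.law} may be far from Gaussian.

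Our analytic method comes from Berndtsson \cite{Berndtsson}, who bounds the second variation of a weighted norm on holomorphic functions by H\"ormander's estimate. We apply it to a deformation which changes the commutation relations. Related inequalities for Gaussian integrals of holomorphic functions are known under circular symmetry \cite{BCE} and under a volume constraint \cite{NT}. Neither assumption is made here.

\section{The shrinking ancilla picture}\label{sec.picture}

This section is heuristic and is not used in the proofs.

By \eqref{eq.law}, the error of a covariant measurement is the sum of a normal vector $Z$ of covariance $S$ and a contribution from the ancilla. The uncertainty relation prevents the second term from being small. Suppose that we keep $S$ and replace $A$ by $s^2A$ with $s<1$, as the right side of \eqref{eq.order} does. We may then use the smaller ancilla $sX$, and the error falls in $K$ with probability
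\[
\int\Gamma(sx)\,W_\tau(x)\,dx,\qquad \Gamma(x)=\mathbb P(Z+x\in K),
\]
where $W_\tau$ is the Wigner function of the ancilla. If $W_\tau$ were positive, \eqref{eq.anderson} would show that shrinking helps. But $W_\tau$ changes sign, so pointwise monotonicity is not enough. We need the operator $T_s$ with Weyl symbol $\Gamma(sx)$ to decrease with $s$.

One proof of \eqref{eq.anderson} runs as follows. The function $\Gamma$ is log-concave and even, so $1/\Gamma(sx)$ is convex and even in $s$, and hence increases for $s\ge0$. We will show that $T_s^{-1}$, suitably interpreted, is also convex and even in $s$ on $(-1,1)$.

\section{Minimax risks of Gaussian shift experiments}\label{sec.minimax}

\subsection{Normal form}

A linear change of coordinates makes $S$ the identity and brings $A$ to block diagonal form. After rescaling the blocks we may write $\R^k=\C^m\times\R^{k-2m}$ and $u=(\beta,\theta)$. The state $\phi_u$ then consists of $m$ thermal oscillators, with mean photon numbers $N_j\ge0$ and displacements $\beta_j$, together with a classical vector of law $N(\theta,\mathbf 1)$. In these coordinates
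\[
S=\tfrac14\Pi+\Sigma ,
\]
where $\Pi$ is the projection onto $\C^m$. The matrix $\Sigma$ is diagonal, with entries $N_j/2$ on the $j$-th oscillator and $1$ on the classical part.

Let $d\gamma=\pi^{-m}e^{-|z|^2}dz$. We represent the oscillators of the ancilla on the Bargmann space of entire functions in $L^2(\gamma)$. By the Stone--von Neumann theorem, every $\chi$ in \eqref{eq.law} is a mixture of characteristic functions of unit vectors $f$ of this space, with $X_1,\dots,X_k$ given by
\begin{equation}\label{eq.X}
\frac{z_j+\partial_{z_j}}{2},\quad \frac{z_j-\partial_{z_j}}{2i}\quad(j\le m),\qquad\text{and constants } y\in\R^{k-2m}.
\end{equation}
If $z$ has the Husimi law $|f|^2d\gamma$, then $(z,y)$ has characteristic function $e^{-|\Pi\xi|^2/8}\chi(\xi)$. Therefore $\cE(G)$ consists of the mixtures of the laws of
\begin{equation}\label{eq.husimi}
(z,y)+N(0,\Sigma),\qquad z\sim|f|^2d\gamma ,
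\end{equation}
the two terms being independent. By its definition, $\cE(G)$ is stable under $x\mapsto-x$ and under convolution with any probability measure.

\subsection{Reduction to covariant measurements}

The next statement is a form of the quantum Hunt--Stein theorem \cite{Holevo}. We give a proof for the losses that we need. Let $C_a(G,\ell)$ be the minimax risk with $u$ restricted to the ball $|u|\le a$.

\begin{proposition}\label{prop.hs}
Let $\ell\ge0$ be measurable, and either bounded or homogeneous of positive degree. Then
\begin{equation}\label{eq.hs}
C(G,\ell)=\inf_{\mu\in\cE(G)}\int\ell\,d\mu .
\end{equation}
If $\ell$ is bounded, this also equals $\lim_{a\to\infty}C_a(G,\ell)$.
\end{proposition}

\begin{proof}
Put $r(\kappa)=\inf_{\mu\in\cE(G)}\int\ell(\kappa x)\,\mu(dx)$. Covariant measurements give $C\le r(1)$. For each $\kappa\in(0,1)$ we construct a prior whose Bayes risk is at least $r(\kappa)$.

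Under the prior, let the coordinates be independent and centered normal, with $\beta_j$ circular, $\E|\beta_j|^2=b_j$, and $\theta\sim N(0,b_0\mathbf 1)$. Writing $n_j=b_j+N_j$, choose the variances so that
\[
\frac{b_j}{\sqrt{n_j(n_j+1)}}=\kappa,\qquad \frac{b_0}{b_0+1}=\kappa^2 .
\]
A displaced thermal state is a mixture of coherent states $|\alpha\rangle$, with $\alpha_j-\beta_j$ circular normal of variance $N_j$. The average state $\bar\rho$ of the oscillators is thermal with photon numbers $n_j$. Set $z_j=\alpha_j\sqrt{(n_j+1)/n_j}$. Applying $\bar\rho^{1/2}$ to a coherent vector gives
\[
|\alpha\rangle\langle\alpha|\;\mathbb P(d\alpha)=\bar\rho^{1/2}|z\rangle\langle z|\bar\rho^{1/2}\,\pi^{-m}dz .
\]

Let $Y$ be the classical observation, and let $M_Y(d\hat u)$ be any measurement. The measure $\bar\rho^{1/2}M_Y(d\hat u)\bar\rho^{1/2}\,\mathbb P(dY)$ takes values in the trace class and has a density with respect to its trace. Hence, given $(Y,\hat u)$, the vector $z$ has the Husimi law of some state.

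Given $(Y,\hat u,z)$, the parameter $u$ is normal with mean $(\kappa z,\kappa^2Y)$. Its variance is $b_jN_j/n_j\ge\kappa^2N_j$ in the $j$-th complex coordinate and $\kappa^2$ in each classical one. So its covariance is at least $\kappa^2\Sigma$. By \eqref{eq.husimi}, the conditional law of $(\hat u-u)/\kappa$ given $(Y,\hat u)$ belongs to $\cE(G)$. The Bayes risk is thus at least $r(\kappa)$, and $C\ge r(\kappa)$. For bounded $\ell$ we also get $\lim_aC_a\ge r(\kappa)$, since the prior mass outside the ball tends to zero.

It remains to let $\kappa\to1$. For homogeneous $\ell$ it is clear that $r(\kappa)\to r(1)$. For bounded $\ell$, take independent $x\sim\mu$ and $x'\sim\mu_0$, with both laws in $\cE(G)$ and $\mu_0$ fixed. The law of $\kappa x+\sqrt{1-\kappa^2}\,x'$ lies in $\cE(G)$, with ancilla $\kappa X+\sqrt{1-\kappa^2}\,X'$. Translating $\mu$ by $h$ changes it in $L^1$ norm by at most $\|\phi_h-\phi_0\|_1$, because both laws come from the same measurement. Consequently
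\[
r(1)\le r(\kappa)+\|\ell\|_\infty\,\E\|\phi_h-\phi_0\|_1,\qquad h=\kappa^{-1}\sqrt{1-\kappa^2}\,x',
\]
and the last term tends to zero.
\end{proof}

Nuisance parameters are now easy to handle. If $B$ is a surjective real matrix and $\ell$ is as in the proposition, then
\begin{equation}\label{eq.nuisance}
C(G,\ell\circ B)=C(BGB^T,\ell).
\end{equation}
Indeed, $B$ maps $\cE(G)$ into $\cE(BGB^T)$, which gives one inequality. For the other, measure the variables $BR$ covariantly and apply a right inverse of $B$ to the outcome.

\section{Anderson's theorem for non-commuting variables}\label{sec.anderson}

The following theorem is the central step. It says that \eqref{eq.anderson} remains true for $s\le1$ when the vector $x$ is replaced by the operators $X$.

\begin{theorem}\label{thm.anderson}
Let $G=S+iA$ be a covariance matrix, and let $\chi$ be the characteristic function of any state of canonical variables with commutator matrix $-A$. For $0\le s\le1$ there is a probability measure $\mu_s$ with
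\[
\hat\mu_s(\xi)=e^{-\xi^TS\xi/2}\chi(s\xi),
\]
and $s\mapsto\mu_s(K)$ is nonincreasing for every closed symmetric convex set $K$.
\end{theorem}

The proof uses Pr\'ekopa's theorem that convolution preserves log-concavity \cite{Prekopa}, and the following estimate.

\begin{theorem}[H\"ormander \cite{Hormander,Demailly}]\label{thm.hormander}
Let $\Psi$ be a smooth real function on $\C^m$ whose Levi form $L(v)=\sum_{j,l}v_j\bar v_l\,\partial_{z_j}\partial_{\bar z_l}\Psi$ is everywhere positive definite. Let $P$ be the orthogonal projection of $L^2(e^{-\Psi})$ onto the entire functions. Then every smooth $F\in L^2(e^{-\Psi})$ satisfies
\[
\int|F-PF|^2e^{-\Psi}dz\le\int\sup_{v\ne0}\frac{|\sum_l\bar v_l\,\partial_{\bar z_l}F|^2}{L(v)}\,e^{-\Psi}dz .
\]
\end{theorem}

We first need a class of functions for which we may differentiate under the integral sign. Let $w=e^{-V}$, with $V$ smooth, convex and Lipschitz on $\C^m$. Let $\cH$ be the space of entire functions in $L^2(w\,d\gamma)$, and $P$ the projection onto it. We say that $F$ has an \emph{exponential moment} if $\int|F|^2e^{\delta|z|}w\,d\gamma<\infty$ for some $\delta>0$. Let $\cH_+$ be the set of entire functions with an exponential moment. The next lemma is proved by a standard change of weight, as in \cite{BCh}.

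\begin{lemma}\label{lem.moment}
If $F$ has an exponential moment, then $PF\in\cH_+$. The operators \eqref{eq.X} map $\cH_+$ into itself.
\end{lemma}

\begin{proof}
Let $\psi$ be smooth and bounded, with $|\nabla\psi|\le\frac12$ and $\|\nabla^2\psi\|\le1$. Write $\|\cdot\|_\psi$ for the norm of $L^2(e^\psi w\,d\gamma)$. The Levi form of $|z|^2+V-\psi$ is at least $\frac12|v|^2$. Put
\[
f=PF,\qquad \eta=f-e^{-\psi}P(e^\psi f).
\]
Then $\eta$ is orthogonal to $\cH$ for the weight $e^\psi w$, and $\bar\partial\eta=(f-\eta)\bar\partial\psi$. Theorem~\ref{thm.hormander} gives $\|\eta\|_\psi\le\frac12\|f-\eta\|_\psi$, and hence $\|\eta\|_\psi\le\|f\|_\psi$. It follows that
\[
\|f\|_\psi^2=\langle F,P(e^\psi f)\rangle=\langle F,f-\eta\rangle_\psi\le2\|F\|_\psi\|f\|_\psi .
\]
Take $\psi=\delta T\tanh(\sqrt{1+|z|^2}/T)$ with $\delta$ small, and let $T\to\infty$. Monotone convergence proves the first claim.

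Multiplication by $z_j$ clearly preserves $\cH_+$. On the ball of radius $(1+|z|)^{-1}$ around $z$, the weight $we^{-|z|^2}$ varies by a bounded factor. Cauchy's estimate bounds $|\partial_{z_j}f(z)|^2$ by a polynomial in $|z|$ times the integral of $|f|^2$ over this ball. Integrating, with a smaller $\delta$, gives $\partial_{z_j}f\in\cH_+$.
\end{proof}

Now fix a nonempty $K$, a constant $b>0$ and the vector $y$ of \eqref{eq.X}. For $|s|\le1$ define functions on $\R^k$ by
\[
g(x)=e^{-b\,\mathrm{dist}(x,K)},\qquad h_s=g*N\bigl(0,\Sigma+\tfrac{1-s^2}{4}\Pi\bigr).
\]
Both are even and log-concave. The function $\log g$ is Lipschitz, and the normal law is nondegenerate when $|s|<1$. So, locally uniformly in $s\in(-1,1)$, the function $h_s$ is comparable to $g$, and each of its derivatives in $(s,x)$ is bounded by a constant times $g$. For entire functions $f_1,f_2$ and a function $h$ on $\R^k$, put
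\[
[f_1,f_2;h]_s=\int\overline{f_1(z)}f_2(z)\,h(sz,sy)\,d\gamma(z),\qquad q_s(f_1,f_2)=[f_1,f_2;h_s]_s .
\]

In the next two lemmas we fix $s_0\in(-1,1)$ and use the weight $w(z)=h_{s_0}(s_0z,s_0y)$. The inner product of $\cH$ is then $q_{s_0}$. Dots denote derivatives in $s$ at $s_0$, and $\partial_p$ is the derivative in the $p$-th real coordinate of $\R^k$.

\begin{lemma}\label{lem.derivative}
For $f_1,f_2\in\cH_+$ the function $s\mapsto q_s(f_1,f_2)$ is smooth near $s_0$, and
\begin{align*}
\dot q(f_1,f_2)&=\sum_p\,[f_1,X_pf_2;\partial_ph_{s_0}]_{s_0},\\
\ddot q(f_1,f_2)&=\sum_{p,r}\,[X_rf_1,X_pf_2;\partial_r\partial_ph_{s_0}]_{s_0}.
\end{align*}
\end{lemma}

\begin{proof}
The function $g(sz,sy)$ is at most a constant times $e^{b|s-s_0||z|}w(z)$. Together with Lemma~\ref{lem.moment}, this justifies the differentiations and integrations by parts below, for $s$ near $s_0$.

Let $h$ stand for $h_s$ or one of its derivatives $\partial_ph_s$. It satisfies the heat equation $\partial_sh=-s\sum_j\partial_{z_j}\partial_{\bar z_j}h$. Thus
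\[
\frac{d}{ds}h(sz,sy)=\sum_j\bigl(z_j\partial_{z_j}h+\bar z_j\partial_{\bar z_j}h-s\,\partial_{z_j}\partial_{\bar z_j}h\bigr)+y\cdot\nabla_yh ,
\]
with all derivatives of $h$ evaluated at $(sz,sy)$. Multiply by $\bar f_1f_2$ and integrate. In the second term use the identity $\int\bar z_j\Phi\,d\gamma=\int\partial_{z_j}\Phi\,d\gamma$. The derivative annihilates $\bar f_1$, and when it falls on $h$ it cancels the third term. What remains is
\[
\int\bar f_1\Bigl(\sum_j\bigl(z_jf_2\,\partial_{z_j}h+\partial_{z_j}f_2\,\partial_{\bar z_j}h\bigr)+f_2\;y\cdot\nabla_yh\Bigr)d\gamma .
\]
In real coordinates, and using conjugate symmetry for the second equality, this reads
\[
\frac{d}{ds}[f_1,f_2;h]_s=\sum_p[f_1,X_pf_2;\partial_ph]_s=\sum_r[X_rf_1,f_2;\partial_rh]_s .
\]
The first expression gives $\dot q$. Applying the second to each term of the first gives $\ddot q$.
\end{proof}

Write $h_{s_0}=e^{-U}$. Let $U_p$ and $U_{pr}$ be the first and second derivatives of the convex function $U$, evaluated at $(s_0z,s_0y)$. They are bounded functions of $z$.

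\begin{lemma}\label{lem.curvature}
For every $f\in\cH_+$ there is an $f_1\in\cH_+$ such that
\[
\dot q(f_1,f)=-\|f_1\|^2,\qquad \ddot q(f,f)\le\|f_1\|^2 .
\]
\end{lemma}

\begin{proof}
Put $F=\sum_pU_p\,X_pf$ and $f_1=PF$, which lies in $\cH_+$ by Lemma~\ref{lem.moment}. At each point $z$ consider the positive semidefinite Hermitian form $B(a,a')=\sum_{p,r}U_{pr}\bar a_ra'_p$ on $\C^k$. Let $Xf$ be the vector $(X_pf(z))_p$. Lemma~\ref{lem.derivative} gives
\begin{equation}\label{eq.second}
\dot q(f_1,f)=-\langle f_1,F\rangle=-\|f_1\|^2,\qquad
\ddot q(f,f)=\|F\|^2-\int B(Xf,Xf)\,w\,d\gamma .
\end{equation}

For $v\in\C^m$ define $a\in\C^k$ by $\sum_pa_p\partial_p=\sum_jv_j\partial_{z_j}$. The Levi form of $\Psi(z)=|z|^2+U(s_0z,s_0y)$ is
\[
L(v)=|v|^2+s_0^2\,B(a,a).
\]
Each $X_pf$ is entire, so $\sum_l\bar v_l\,\partial_{\bar z_l}F=s_0\,B(a,Xf)$. By the Cauchy--Schwarz inequality for $B$,
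\[
\Bigl|\sum_l\bar v_l\,\partial_{\bar z_l}F\Bigr|^2\le L(v)\,B(Xf,Xf).
\]
Theorem~\ref{thm.hormander} now shows that the integral in \eqref{eq.second} is at least $\|F-PF\|^2=\|F\|^2-\|f_1\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.anderson}]
By taking mixtures, we may assume that $\chi$ comes from a Bargmann vector $f$ and a constant $y$, as in \eqref{eq.X}. Let $\mu_s$ be the law of
\[
s(z,y)+N\bigl(0,\Sigma+\tfrac{1-s^2}{4}\Pi\bigr),\qquad z\sim|f|^2d\gamma .
\]
It has the required characteristic function, and $\int g\,d\mu_s=q_s(f,f)$. As $b\to\infty$, the function $g$ decreases to the indicator of $K$. It is therefore enough to show that $q_s(f,f)$ is nonincreasing on $[0,1]$.

Let $\Lambda$ be a linear functional on entire functions given by a finite combination of derivatives at the origin. Its squared dual norm is
\begin{equation}\label{eq.dual}
\nu_\Lambda(s)=\sup_{\varphi\text{ entire}}\bigl\{2\,\mathrm{Re}\,\Lambda(\varphi)-q_s(\varphi,\varphi)\bigr\}.
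\end{equation}
We claim that $\nu_\Lambda$ is convex on $(-1,1)$.

First, $\nu_\Lambda$ is finite and upper semicontinuous. The weights $h_s(sz,sy)$ are bounded below on compact sets, uniformly in $s$. Hence $\nu_\Lambda$ is bounded, and the maximizers in \eqref{eq.dual} form a normal family. If $s_i\to s$, we may pass to a subsequence along which the maximizers converge locally uniformly. Fatou's lemma then gives $\limsup_i\nu_\Lambda(s_i)\le\nu_\Lambda(s)$.

Next fix $s_0$, and let $f_0$ be the maximizer at $s_0$, so that $\Lambda=q_{s_0}(f_0,\cdot)$ on $\cH$. By Cauchy's formula, $\Lambda$ is integration against a bounded function of compact support. So $f_0$ is the projection of such a function, and $f_0\in\cH_+$ by Lemma~\ref{lem.moment}. Take the $f_1$ that Lemma~\ref{lem.curvature} associates with $f_0$, and use $\varphi=f_0+\epsilon f_1$ in \eqref{eq.dual} at $s=s_0+\epsilon$. We obtain
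\begin{align*}
\nu_\Lambda(s_0+\epsilon)\ge{}&\nu_\Lambda(s_0)-\epsilon\,\dot q(f_0,f_0)\\
&-\epsilon^2\Bigl(\|f_1\|^2+2\,\mathrm{Re}\,\dot q(f_1,f_0)+\tfrac12\ddot q(f_0,f_0)\Bigr)+o(\epsilon^2).
\end{align*}
The bracket is at most $-\frac12\|f_1\|^2$. Hence, at every $s_0$,
\[
\liminf_{\epsilon\to0}\ \epsilon^{-2}\bigl(\nu_\Lambda(s_0+\epsilon)+\nu_\Lambda(s_0-\epsilon)-2\nu_\Lambda(s_0)\bigr)\ge0 .
\]
It follows that for $\delta>0$ no function $\nu_\Lambda(s)+\delta s^2+cs$ has an interior local maximum. By upper semicontinuity, its maximum over a compact interval is attained at an endpoint. Letting $\delta\to0$ proves the claim.

Since $h_s$ is even both in $s$ and in $x$, we have $q_{-s}=q_s$. So $\nu_\Lambda$ is even and convex, and therefore nondecreasing on $[0,1)$.

Finally, let $0\le s\le s'<1$. The functionals $\Lambda$ separate entire functions, so they are dense in the dual of the Hilbert space defined by $q_{s'}$. This space contains $f$, because $h_{s'}\le1$. Thus
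\[
q_{s'}(f,f)=\sup_\Lambda\bigl\{2\,\mathrm{Re}\,\Lambda(f)-\nu_\Lambda(s')\bigr\}
\le\sup_\Lambda\bigl\{2\,\mathrm{Re}\,\Lambda(f)-\nu_\Lambda(s)\bigr\}\le q_s(f,f).
\]
The case $s'=1$ follows by dominated convergence.
\end{proof}

\section{Proof of the comparison theorem}\label{sec.proof}

Write $G=S+iA$ and $G'=S'+iA'$. We show that (e) implies (a), that (a) implies (b) and (c), and that each of (b) and (d) implies (e). Since (d) is a special case of (c), this proves Theorem~\ref{thm.main}.

\medskip\noindent
\emph{(e) implies (a).} Put $t=2\lambda-1$ and $s=\sqrt{|t|}$. Condition \eqref{eq.order} says that
\[
D=(S'-S)+i(tA'-A)\ge0 .
\]
Let $\mu'\in\cE(G')$ come from an ancilla $X$ with commutator matrix $-A'$ and characteristic function $\chi$. Transposing both $X$ and its state reverses the commutators and leaves $\chi$ unchanged. So, whatever the sign of $t$, there are variables $X^{(t)}$ with commutator matrix $-tA'$ and characteristic function $\chi(s\xi)$.

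Since $D\ge0$, there is an independent system $Y$ with commutator matrix $tA'-A$, in a centered Gaussian state with characteristic function $e^{-\xi^T(S'-S)\xi/2}$. The variables $X^{(t)}+Y$ have commutator matrix $-A$. They are therefore an ancilla for $\cG(G)$, and the resulting error law satisfies
\[
\hat\mu(\xi)=e^{-\xi^TS\xi/2}\,\chi(s\xi)\,e^{-\xi^T(S'-S)\xi/2}=e^{-\xi^TS'\xi/2}\chi(s\xi).
\]
In the notation of Theorem~\ref{thm.anderson} for $G'$, we have $\mu=\mu_s$ and $\mu'=\mu_1$. Hence $\mu(K)\ge\mu'(K)$ for all $K$.

\medskip\noindent
\emph{(a) implies (b) and (c).} Use $\int\ell\,d\mu=\int_0^\infty(1-\mu\{\ell\le c\})\,dc$ and Proposition~\ref{prop.hs}.

\medskip\noindent
\emph{(d) implies (e).} We only need weights $W=aa^T+bb^T$ with $a,b\in\R^k$. For $\zeta=a+ib$, formula \eqref{eq.holevo} becomes
\[
H(G,W)=\Tr WS+2|a^TAb|=\max\{\zeta^*G\zeta,\ \zeta^*\overline G\zeta\}.
\]
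So (d) gives
\begin{equation}\label{eq.ranktwo}
\zeta^*G\zeta\le\max\{\zeta^*G'\zeta,\ \zeta^*\overline{G'}\zeta\}\qquad\text{for all }\zeta\in\C^k .
\end{equation}
By the Toeplitz--Hausdorff theorem, the set
\[
\bigl\{\bigl(\zeta^*(G'-G)\zeta,\ \zeta^*(\overline{G'}-G)\zeta\bigr):\ |\zeta|=1\bigr\}\subset\R^2
\]
is convex. By \eqref{eq.ranktwo} it misses the open negative quadrant. A separating linear functional can be normalized to have coefficients $(\lambda,1-\lambda)$ with $\lambda\in[0,1]$, and it is nonnegative on the set. This is \eqref{eq.order}.

\medskip\noindent
\emph{(b) implies (e).} For $W$ as above, take the bounded bowl-shaped loss $\ell_\epsilon(x)=1-e^{-\epsilon x^TWx}$. Let $S_2$ be the $2\times2$ matrix of $S$ on the pair $a,b$. Put $\omega=2|a^TAb|$ and $\Delta=\det(1+2\epsilon S_2)$. For $\mu\in\cE(G)$, the integral of $e^{-\epsilon x^TWx}$ is the expectation of the operator with Weyl symbol
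\[
\Delta^{-1/2}\exp\bigl(-\epsilon\,v^T(1+2\epsilon S_2)^{-1}v\bigr)
\]
in the variables $v=(a\cdot X,b\cdot X)$, whose commutator has modulus $\omega$.

When $[Q,P]=i$, Mehler's formula shows that the symbol $e^{-\beta(Q^2+P^2)}$ gives an operator of norm $1/(1+\beta)$. After a linear canonical transformation we get
\[
\int e^{-\epsilon x^TWx}\,\mu(dx)\le\frac{1}{\sqrt\Delta+\epsilon\omega}=1-\epsilon H(G,W)+O(\epsilon^2),
\]
and the bound is immediate when $\omega=0$. Since $\ell_\epsilon(x)\le\epsilon x^TWx$, condition (b) yields
\[
\epsilon H(G,W)-O(\epsilon^2)\le C(G,\ell_\epsilon)\le C(G',\ell_\epsilon)\le\epsilon H(G',W).
\]
Letting $\epsilon\to0$ gives \eqref{eq.ranktwo}, and hence (e). \qed

\section{Applications}\label{sec.app}

\subsection{The Helstrom bound for bowl-shaped losses}

The quantum Fisher information matrix of $\cG(G)$ is $S^{-1}$. Let $Z\sim N(0,S)$ and $\kappa=\|S^{-1/2}AS^{-1/2}\|$. Positivity of $G$ gives $\kappa\le1$.

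\begin{corollary}\label{cor.sandwich}
If $\ell$ is a bounded bowl-shaped loss or a positive power of a seminorm, then
\[
\E\,\ell(Z)\le C(G,\ell)\le\E\,\ell\bigl(\sqrt{1+\kappa}\,Z\bigr)\le\E\,\ell\bigl(\sqrt2\,Z\bigr).
\]
\end{corollary}

\begin{proof}
We have $S=\frac12(G+\overline G)$ and $G\le(1+\kappa)S$. Apply Theorem~\ref{thm.main} twice, and compute the two classical risks from \eqref{eq.anderson} and \eqref{eq.hs}.
\end{proof}

For quadratic losses this is the known fact that the Holevo bound lies between the Helstrom bound and twice that bound \cite{Carollo,TAD}.

Suppose now that $u$ is known to lie in a subspace $V\subset\R^k$. Let $Z_V$ be the centered normal vector in $V$ whose covariance is the inverse quantum Fisher information of this submodel. In Holevo's terminology, the submodel is \emph{$\mathcal D$-invariant} if $AS^{-1}V\subset V$.

\begin{theorem}\label{thm.helstrom}
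The minimax risk of the submodel $\{\phi_u:u\in V\}$ is at least $\E\,\ell(Z_V)$ for every bounded bowl-shaped loss on $V$ if and only if the submodel is $\mathcal D$-invariant.
\end{theorem}

\begin{proof}
Choose coordinates in which $S=\mathbf 1$, so that $Z_V$ is standard normal on $V$. If $AV\subset V$, then $G$ is block diagonal with respect to $V\oplus V^\perp$. The state is a product whose second factor is known, and Corollary~\ref{cor.sandwich} applies to the first factor.

Otherwise there are a unit vector $a\in V$ and a vector $b\in V^\perp$ such that $Q=a\cdot R$ and $P=b\cdot R$ satisfy $[Q,P]=i$. For $u\in V$, these variables are uncorrelated, $Q$ has mean $a\cdot u$ and variance one, and $P$ is centered. Estimate $a\cdot u$ by measuring the self-adjoint operator
\[
Q+h(P)=e^{ih(P)/3}\,Q\,e^{-ih(P)/3},\qquad h(p)=\epsilon e^{3p}.
\]
The law of the error does not depend on $u$. In the $P$ representation, the state at $u=0$ has kernel $\varrho(p)e^{-t^2/2}$ at the point $(p+t/2,\,p-t/2)$, where $\varrho$ is the normal density of $P$. The characteristic function of the error is therefore
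\[
e^{-t^2/2}\int\exp\Bigl(\tfrac{2i}{3}\,h(p)\sinh\tfrac{3t}{2}\Bigr)\varrho(p)\,dp .
\]
Four derivatives at $t=0$ give the fourth moment
\[
3-3\int h^2\varrho\,dp+\int h^4\varrho\,dp .
\]
For small $\epsilon>0$ this is less than the normal value $3$. Hence for some $c>0$ the error exceeds $c$ in modulus with probability less than $\mathbb P(|a\cdot Z_V|>c)$. The bound fails for the indicator loss of $\{|a\cdot x|>c\}$.
\end{proof}

In particular, Theorem~\ref{thm.main} does not extend to all submodels. A line of displaced thermal states has the same quadratic risks as a classical normal experiment, but a smaller risk for some confidence interval. By \cite{GK}, the same holds asymptotically for the rotation angle of a qubit. Gu\c{t}\u{a} and Kahn noted that the quantum Fisher information of this family does not determine its testing errors. It does not determine its estimation errors either.

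\subsection{Relative efficiency of identically prepared systems}

Let $\rho$ be a $d\times d$ density matrix with eigenvalues $p_1>\dots>p_d>0$. Let $O_1,\dots,O_k$ be observables which, together with the identity, are linearly independent. Call this data a \emph{problem} $\mathcal P$, and define its covariance matrix by
\[
G_{jl}=\Tr\rho O_jO_l-\Tr\rho O_j\,\Tr\rho O_l .
\]
Given $\lfloor cn\rfloor$ copies of $\rho+D/\sqrt n$, with $D$ an unknown traceless Hermitian matrix, we estimate $u=(\Tr DO_j)_{j\le k}$. Full tomography is the case $k=d^2-1$. As in \cite{GK}, the local asymptotic minimax risk is
\[
C_{\rm l.a.m.}(\mathcal P,c,\ell)=\lim_{a\to\infty}\lim_{n\to\infty}\ \inf_M\sup_{\|D\|\le a}\E\,\ell(\hat u-u),
\]
where all joint measurements are allowed.

\begin{theorem}\label{thm.iid}
Let $\mathcal P$ and $\mathcal P'$ be problems with the same $k$, possibly in different dimensions, with covariance matrices $G$ and $G'$. Then
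\[
C_{\rm l.a.m.}(\mathcal P,c,\ell)\le C_{\rm l.a.m.}(\mathcal P',1,\ell)
\]
for all bounded bowl-shaped $\ell$ if and only if
\begin{equation}\label{eq.are}
c\ \ge\ \max_{\zeta\in\C^k\setminus\{0\}}\ \frac{\zeta^*G\zeta}{\max\{\zeta^*G'\zeta,\ \zeta^*\overline{G'}\zeta\}} .
\end{equation}
For these losses we also have $\E\,\ell(Z)\le C_{\rm l.a.m.}(\mathcal P,1,\ell)\le\E\,\ell(\sqrt2\,Z)$, where $Z\sim N(0,\mathrm{Re}\,G)$.
\end{theorem}

\begin{proof}
Work in the eigenbasis of $\rho$. By \cite[Theorem 4.3]{KG}, there are channels in both directions between $(\rho+D/\sqrt n)^{\otimes n}$ and a Gaussian state, with trace norm errors tending to zero uniformly for bounded $D$. The Gaussian state is the product of a normal vector with mean $(D_{jj})_j$ and covariance $\mathrm{diag}(p)-pp^T$, and of one thermal oscillator for each $j<l$. This oscillator has photon number $p_l/(p_j-p_l)$ and displacement $D_{lj}/\sqrt{p_j-p_l}$. Second order terms in the parametrization play no role. Since $\rho$ is faithful, a change of order $1/n$ in one copy moves the joint state by $O(n^{-1/2})$.

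This limit is $\cG(G_\rho)$, where $G_\rho$ is the covariance matrix in $\rho$ of the observables whose means are the real coordinates of the state. For a bounded loss, the channels transfer the risk of any measurement with vanishing error. Proposition~\ref{prop.hs} and \eqref{eq.nuisance} then give
\[
C_{\rm l.a.m.}(\mathcal P,c,\ell)=C(G/c,\ell).
\]
Now apply Theorem~\ref{thm.main}, in the form \eqref{eq.ranktwo}, and Corollary~\ref{cor.sandwich}.
\end{proof}

Thus, in this limit, non-commutativity of the $O_j$ never helps. It costs at most a factor two in the number of copies, whatever the number of observables and the shape of the confidence region.

\subsection{Qubits of different purity}

Consider the two-parameter family of \cite{GK}, in which a Bloch vector of known length $r\in(0,1]$ is rotated by an unknown angle of order $1/\sqrt n$. The main theorem of \cite{GK} gives channels in both directions, uniformly on bounded parameter sets, between this family and a displaced thermal state. In our notation the limit is $\cG(G_r)$, with
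\[
G_r=\frac1{4r^2}\begin{pmatrix}1&ir\\-ir&1\end{pmatrix}.
\]
We compare the local asymptotic minimax risks of $cn$ qubits of length $r$ and $n$ qubits of length $r'>r$.

\begin{proposition}\label{prop.qubits}
The noisier sample is at least as good for all bounded bowl-shaped losses if and only if $c\ge r'^2/r^2$. It is at least as good for all bounded continuous losses $\ell(\hat u-u)$ if and only if $r'<1$ and
\begin{equation}\label{eq.channelrate}
c\ge\frac{r'^2}{r^2}\,\frac{1-r}{1-r'} .
\end{equation}
\end{proposition}

\begin{proof}
We must compare $G_r/c$ with $G_{r'}$. With $t=2\lambda-1$, condition \eqref{eq.order} reads
\[
\frac{1\pm r}{c\,r^2}\le\frac{1\pm tr'}{r'^2}.
\]
Adding the two inequalities gives $c\ge r'^2/r^2$, and for such $c$ both hold with $t=r/r'$. Under \eqref{eq.channelrate} they hold with $t=1$. The construction in Section~\ref{sec.proof} then gives $\mu=\mu'$, which settles all losses.

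Suppose that \eqref{eq.channelrate} fails or that $r'=1$. Then the smallest eigenvalue $\sigma$ of $G_r/c$ exceeds the smallest eigenvalue $\sigma'$ of $G_{r'}$. By \eqref{eq.husimi}, each law in $\cE(G_r/c)$ has $N(0,\sigma\mathbf 1)$ as a convolution factor. The laws with this factor form a convex set, which is weakly closed by L\'evy's continuity theorem.

Take $\mu'\in\cE(G_{r'})$ with the one-photon ancilla $f(z)=z$, and put $\alpha=1/(4r')$. Then
\[
\hat\mu'(\xi)\,e^{\sigma|\xi|^2/2}=(1-\alpha|\xi|^2)\,e^{-v|\xi|^2/2},\qquad v=2\alpha+\sigma'-\sigma<2\alpha .
\]
This function is unbounded if $v\le0$ and has a negative integral if $v>0$. So it is not a characteristic function, and $\mu'$ lies outside the convex set. A bounded continuous $\ell\ge0$ strictly separates the two. By \eqref{eq.hs}, $C(G_{r'},\ell)<C(G_r/c,\ell)$.
\end{proof}

The threshold \eqref{eq.channelrate} is the condition $G_r/c\le G_{r'}$ for physical conversion, in agreement with \cite{KM}. It diverges as $r'\to1$, while the threshold for estimation stays finite.

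\subsection{Recovering the channel from estimation risks}

The gap between estimation and conversion disappears if one more oscillator is placed next to both experiments. No entanglement with it is needed.

\begin{corollary}\label{cor.channel}
Fix any covariance matrix $G_0$ which is not real, for instance that of the coherent states of one oscillator. The following are equivalent.
\begin{itemize}
\item[(1)] A channel maps each state of $\cG(G)$ to the state of $\cG(G')$ with the same mean.
\item[(2)] $H(G\oplus G_0,W)\le H(G'\oplus G_0,W)$ for all real $W\ge0$.
\item[(3)] $G\le G'$.
\end{itemize}
\end{corollary}

\begin{proof}
Given (3), add to $R$ an independent centered Gaussian system with complex covariance $G'-G$. This gives (1), and (1) clearly implies (2). Given (2), Theorem~\ref{thm.main} provides a single $\lambda$ for both blocks. On the second block it gives $(1-\lambda)(\overline{G_0}-G_0)\ge0$. The matrix $\overline{G_0}-G_0$ is nonzero and traceless, so $\lambda=1$, which is (3).
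\end{proof}

One comparison remains undetermined. Without an auxiliary system, the order defined by \emph{all} classical decision problems lies between \eqref{eq.order} and its restriction to $\lambda\in\{0,1\}$. Proposition~\ref{prop.qubits} shows that it agrees with the restriction for the qubit families. We do not know whether this is so for several oscillators.

\end{document}
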